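# The exact reach of the hidden integral structure in Absolute Concentration Robust systems of deficiency one

Claude

*Autonomous unpublished manuscript*

## Abstract

Cappelletti, Gupta and Khammash showed that a deficiency-one mass-action system with a positive steady state has a linear constrained integrator for each pair of non-terminal complexes. We prove a converse. Prescribe affinely independent complexes, positive steady-state concentrations and a positive periodic curve. The curve is a uniform limit of linearly stable limit cycles of deficiency-one systems with those non-terminal complexes and that steady state if and only if it satisfies the time-average identities imposed by the integrators. The systems may contain further species and complexes. Their steady state is also linearly stable, and they can be chosen bimolecular and conservative when each prescribed complex has one or two molecules.

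Suppose that absolute concentration robustness (ACR) of a species follows from a linear combination of the prescribed complexes. We show that the signs of the coefficients determine whether the species can remain above or below its ACR value. A constrained integrator with non-vanishing multiplier, linear or not, exists in all these systems exactly when two of the complexes differ only in that species. At deficiency two, even such a pair together with ACR for all rate constants allows every positive periodic waveform, up to arbitrarily small error.

## 1 Introduction

A species $X_n$ is *absolute concentration robust* (ACR) if it has the same concentration $q$ at every positive steady state. Shinar and Feinberg [15] found a graphical test for this property in mass-action systems with a positive steady state. It suffices that the deficiency is one and that two non-terminal complexes differ only in $X_n$. We call such complexes a *Shinar–Feinberg pair*. More generally, at deficiency one it suffices that $X_n$ is a linear combination of differences of non-terminal complexes [15, 17].

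Cappelletti, Gupta and Khammash [9] showed that a Shinar–Feinberg pair also constrains the dynamics. It yields a linear *constrained integrator* (CI) in the sense of Xiao and Doyle [19], that is, a function whose derivative is $x_n-q$ times a non-vanishing factor. Consequently, a solution confined to a compact subset of the positive orthant either oscillates around $q$ or has integrable error $|x_n-q|$. This remains true under a large class of persistent disturbances.

One may hope to improve these results in three ways. The same hypotheses might imply more, for instance that $x_n$ has time average $q$. The pair might be replaced by a general linear combination. Finally, an ACR system of higher deficiency might have a nonlinear CI, since the deficiency-two example in [9] excludes only linear ones.

Our main result, Theorem 4.1, shows that the linear integrators are all that the hypotheses have to offer about periodic orbits. For any affinely independent set of complexes, every positive periodic curve compatible with these integrators is approximated by stable limit cycles of deficiency-one systems in which those complexes are non-terminal.

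For such sets, this turns the first two questions into questions about averages, which we answer in Sections 5 and 6. An integrator with constant multiplier is guaranteed only by the pair $0,X_n$. A CI is guaranteed only by a Shinar–Feinberg pair. Without a pair, half of the disturbance rejection theorem of [9] survives exactly when one of the two signs occurs only once among the coefficients. The same construction answers the third question negatively at deficiency two.

It is known that ACR does not imply convergence [13] and that deficiency-one systems can have limit cycles [6, 7]. Chemical systems with prescribed algebraic limit cycles are constructed in [14]. Here the deficiency, the steady state and a set of non-terminal complexes are prescribed along with the curve, and we identify the resulting obstruction exactly. The general accounts of integral control in [2, 12] concern adaptation at steady state and may use several integrators at once, so they do not conflict with our results.

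The construction borrows an oscillator from Banaji and Boros [4] and the idea of antithetic feedback from [8]. Its last stage adapts known ways of making a network bimolecular and conservative [3, 5, 18].

## 2 Examples

### 2.1 An illustrative example

A bar denotes the average over a period. Consider

$$A\xrightarrow{1}2A,\qquad A+B\xrightarrow{1}2B,\qquad B\xrightarrow{1}X,\qquad 2A+X\xrightarrow{\epsilon}2A .$$

The deficiency is $7-3-3=1$. The four reactant complexes are non-terminal, and

$$X=(2A+X)+B-A-(A+B).$$

Thus $X$ is ACR, with $q=1/\epsilon$, although it has no Shinar–Feinberg pair.

The concentrations $a,b$ of $A,B$ solve the Lotka equations $\dot a=a-ab$, $\dot b=ab-b$. On a non-constant cycle, $\overline a=\overline b=1$ and therefore $\overline{a^2}>1$. The ratio $v=x_X/q$ solves $\dot v=\epsilon(b-a^2v)$. As $\epsilon\to0$, its periodic solution tends uniformly to $1/\overline{a^2}<1$ (Lemma A.1). So $X$ can remain strictly below its ACR value forever.

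This example has neutral cycles and no asymptotically stable steady state. Theorem 4.1 shows that these features are not the cause.

### 2.2 Five sets of complexes

The table previews our results for deficiency-one systems with a positive steady state. In each row, $X$ is the combination of the listed non-terminal complexes with the listed coefficients.

| Complexes | Coefficients | True on every positive periodic orbit | Possible on a stable limit cycle |
|---|---|---|---|
| $X,\ 0$ | $1,-1$ | $\overline{x_X}=q$ | |
| $B+X,\ B$ | $1,-1$ | $\min x_X\le q\le\max x_X$ | $\overline{x_X}$ near any positive number |
| $A+X,\ 2A,\ X$ | $2,-1,-1$ | $\max x_X\ge q$ | $x_X>q$ at all times |
| $2A,\ X,\ A$ | $1,1,-2$ | $\min x_X\le q$ | $x_X<q$ at all times |
| $A+X,\ B,\ A+C,\ B+C$ | $1,-1,-1,1$ | | $x_X$ near any positive waveform |

## 3 Terminology and known results

Complexes are identified with vectors of non-negative integers, and $|y|$ is the number of molecules in $y$. A mass-action system has the equation

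$$\dot x=f(x)=\sum_{y\to y'}\kappa_{y\to y'}\,x^y\,(y'-y),\qquad x^y=\prod_i x_i^{y_i}.$$

The vectors $y'-y$ span the stoichiometric subspace $\mathcal S$, whose translates are the *compatibility classes*. The *deficiency* is the number of complexes, minus the number of connected components of the reaction graph, minus $\dim\mathcal S$. A complex is *non-terminal* if some directed path leads from it to a complex from which there is no path back.

A system is *bimolecular* if $|y|\le2$ for all its complexes, and *conservative* if a positive vector is orthogonal to $\mathcal S$. *Linear stability* is understood within the compatibility class. It means that the Jacobian at a steady state is Hurwitz, or that the non-trivial Floquet multipliers of a periodic orbit lie in the open unit disc.

Throughout, we fix a non-empty set $\mathcal Y=\{y_1,\dots,y_p\}$ of complexes in the species $X_1,\dots,X_d$, and a vector $c\in\mathbb R^d_{>0}$. We write

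$$m_j(x)=\prod_{i=1}^d (x_i/c_i)^{y_{ji}} .$$

**Definition 3.1.** A *host* is a deficiency-one mass-action system such that:

1. its species include $X_1,\dots,X_d$;
2. every $y_j$ is one of its non-terminal complexes;
3. it has a positive steady state whose first $d$ entries are $c$.

The following result is in Section D.1 of the Supplementary Material of [9]. It is stated there for pairs of complexes, and the version below follows by taking linear combinations.

**Theorem 3.1** ([9]). *In a host, for every $a\in\mathbb R^p$ with $\sum_j a_j=0$ there is a vector $\gamma_a$ such that*

$$\langle\gamma_a,f(x)\rangle=\sum_{j=1}^p a_j\,m_j(x)\quad\text{for all }x. \tag{1}$$

In particular, $m_1,\dots,m_p$ agree at every positive steady state.

**Definition 3.2.** Let $X_n$ have ACR value $q$. A *CI* for $X_n$ is a $C^1$ function $\phi$ on the positive orthant such that

$$\langle\nabla\phi(x),f(x)\rangle=r(x)\,(x_n-q)$$

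for a continuous multiplier $r$ without zeros. If $r\equiv1$, then $\phi$ is an *integrator*.

The linear CIs that [9] obtains from a Shinar–Feinberg pair satisfy this definition. Some condition on $r$ is needed, since otherwise $(x_n-q)^2$ would be a CI in every system.

## 4 A converse to the linear integrator theorem

### 4.1 The result

Let $g:\mathbb R\to\mathbb R^d_{>0}$ be continuous and $T$-periodic. Constant curves are allowed.

**Definition 4.1.** The curve $g$ is *balanced* if

$$\overline{m_1(g)}=\dots=\overline{m_p(g)} .$$

It is *realizable* if for every $\varepsilon>0$ there is a host with both of the following:

1. a linearly stable positive steady state whose first $d$ entries are $c$;
2. in the same compatibility class, a linearly stable positive periodic solution $x$ of period $T$ with $|x_i(t)-g_i(t)|<\varepsilon$ for all $t$ and all $i\le d$.

**Theorem 4.1.** *The curve $g$ is realizable if and only if $\mathcal Y$ is affinely independent and $g$ is balanced.*

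*In that case the hosts can be chosen so that every complex outside $\mathcal Y$ has at most two molecules. If $0\notin\mathcal Y$, they can at the same time be chosen conservative.*

Affine independence is forced by the linearly stable steady state. Balance is simply (1) integrated over a period, so the substance of the theorem is that nothing else is required.

By linear stability, the steady state and the limit cycle persist on an open set of rate constants. They also persist in nearby compatibility classes. A conservative host from the theorem therefore has a continuum of positive steady states, and ACR in it is not merely uniqueness of the steady state.

### 4.2 Outline of the construction

Implementing a differential equation with a separate production and degradation reaction for each species generally raises the deficiency. We instead let one reaction produce all the signal-processing species, and give each of them one catalysed degradation reaction. Each new species then raises both the rank and the number of reactions by one.

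These species can compute any positive periodic waveform from a fixed oscillator, to any accuracy. Each complex $y_j$ produces a counter species, and all counters are annihilated together. Slow feedback from the counters rescales the waveforms until they are balanced. If the target is already balanced, the rescaling is negligible. The proofs of all our results are in the Supplementary Material.

## 5 The oscillations of an ACR species

In Sections 5 and 6, except in Theorem 5.3, we assume that $\mathcal Y$ is affinely independent and that

$$e_n=\sum_{j=1}^p a_jy_j,\qquad \sum_{j=1}^p a_j=0, \tag{2}$$

where $e_n$ is the $n$th unit vector. The coefficients are unique. With $q=c_n$ we have

$$x_n/q=\prod_j m_j(x)^{a_j}, \tag{3}$$

so $X_n$ has ACR value $q$ in every host. Define

$$J_+=\{j:a_j>0\},\qquad J_-=\{j:a_j<0\},\qquad \sigma=\sum_{j\in J_+}a_j .$$

By uniqueness, $\mathcal Y$ contains a Shinar–Feinberg pair for $X_n$ exactly when $|J_+|=|J_-|=1$.

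### 5.1 Possible waveforms

**Theorem 5.1.** *Let $h$ be a positive continuous periodic function such that*

- *$\max h>q$, if $|J_+|=1$;*
- *$\min h<q$, if $|J_-|=1$.*

*Then, after a reparametrization of time, $h$ is the $n$th entry of a realizable curve. No reparametrization is needed if $\mathcal Y$ is linearly independent.*

Theorem 6.1 below shows that the two conditions, with non-strict inequalities, are necessary.

For example, the pair $B,\ B+X$ permits every waveform that crosses $q$. The species may spend 99% of each period above $1000q$, in a bimolecular conservative system that also has a stable steady state with $x_X=q$. For this pair, "oscillates around $q$" in [9] therefore cannot be replaced by any condition that excludes an open set of such waveforms.

### 5.2 Existence of integrators

**Corollary 5.2.**

1. *Every host has a CI for $X_n$ if and only if $\mathcal Y$ contains a Shinar–Feinberg pair for $X_n$.*
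2. *Every host has an integrator for $X_n$ if and only if $\mathcal Y$ contains both $0$ and $X_n$.*

Thus either a linear CI exists in all hosts, or some host has no CI at all. The pair $0,X_n$ in part 2 is the one used by the antithetic controller [8].

For the network $A+B\to2B$, $B\to A$, it is noted in [9] that a multiple of $\log x_B$ is an integrator on the positive orthant. By part 2, this does not extend to general systems with the same pair.

### 5.3 Deficiency two

**Theorem 5.3.** *Let $q,\varepsilon>0$, and let $h$ be any positive continuous periodic function. There is a bimolecular conservative mass-action system of deficiency two such that:*

1. *$A$ and $A+X$ are non-terminal complexes;*
2. *$X$ is ACR for every choice of rate constants that admits a positive steady state;*
3. *one compatibility class contains a linearly stable positive steady state with $x_X=q$, and a linearly stable positive periodic solution with $|x_X(t)-h(t)|<\varepsilon$ for all $t$.*

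Taking $h\equiv2q$ and $\varepsilon<q$ gives a system with no CI for $X$. This strengthens the example of [9], which has no linear CI.

## 6 Persistent disturbances

Consider a host and a solution of

$$\dot x=f(x)+\Delta(x,t),\qquad t\ge0, \tag{4}$$

that remains in a compact subset of the positive orthant.

### 6.1 One-sided rejection

**Theorem 6.1.** *Let $a$ be as in (2), and suppose that $\Delta(x,t)$ is always orthogonal to $\gamma_a$.*

1. *If $|J_+|=1$, then $x_n(t)>q$ for arbitrarily large $t$, or $\int_0^\infty|x_n-q|\,dt<\infty$.*
2. *If $|J_-|=1$, then $x_n(t)<q$ for arbitrarily large $t$, or $\int_0^\infty|x_n-q|\,dt<\infty$.*

*If $|J_+|\ge2$, the conclusion of part 1 fails in some host, even with $\Delta=0$. The same holds for $J_-$ and part 2.*

For a Shinar–Feinberg pair both parts apply, and we recover the alternative between oscillation and integrable error in [9, Theorem 6.1].

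As in [9], a conservation law can be added to $\gamma_a$. In a conservative host, the hypothesis therefore covers an arbitrary disturbance acting on any single species.

### 6.2 A sharp bound on the offset

Whatever the signs, a small oscillation can cause only a second-order offset. For $R>1$, put

$$\ell=\frac{\log R}{R-1},\qquad s(R)=\ell-1-\log\ell .$$

This is the logarithm of Specht's ratio [16], and $s(R)\sim(\log R)^2/8$ as $R\to1$.

**Theorem 6.2.** *Suppose that $\Delta(x,t)$ is always orthogonal to $\gamma_{e_j-e_1}$ for $j=2,\dots,p$. Suppose also that $\sup_t m_j(x(t))\le R\inf_t m_j(x(t))$ for every $j$. Then*

$$\limsup_{t\to\infty}\left|\frac1t\int_0^t\log\frac{x_n(t')}{q}\,dt'\right|\le\sigma\,s(R).$$

*If $\mathcal Y$ is linearly independent, no smaller bound holds for all hosts, even on linearly stable limit cycles with $\Delta=0$.*

## 7 Discussion

Theorem 4.1 determines what deficiency one, a linearly stable positive steady state and a list of non-terminal complexes imply about the shape of a periodic orbit, up to uniform approximation. They imply the averaged identities of [9] and nothing more. In particular, the Shinar–Feinberg pair is only one of many certificates of ACR, but among the certificates (2) it is the only one that guarantees a CI.

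These statements concern all systems that share the hypotheses. An individual network may have further properties for other reasons. Our hosts can be large, their rate constants are widely separated, and the stability we prove is local. We have not determined how the size of a host must grow as the approximation error decreases.

---

# Supplementary Material

## A Known results and two lemmas

We use three standard perturbation results for smooth systems. Convergence of periodic solutions means convergence of the periods, together with uniform convergence over one period for a suitable choice of phase.

**(P1) Regular perturbation.** Linearly stable steady states and periodic solutions persist under $C^1$-small perturbations, and converge to the original ones as the perturbation vanishes.

**(P2) Fast variables** [10]. Consider $\dot\eta=\Phi(\eta,v,\mu)$, $\mu\dot v=\Psi(\eta,v,\mu)$. Suppose that $\Psi(\eta,v_0(\eta),0)=0$ for a smooth $v_0$, and that $D_v\Psi$ is Hurwitz there. Then each linearly stable steady state or periodic solution of $\dot\eta=\Phi(\eta,v_0(\eta),0)$ continues to a linearly stable one of the full system for small $\mu>0$. The continuation converges to $(\eta,v_0(\eta))$ as $\mu\to0$.

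In (P1) and (P2), the continued steady state is locally unique.

**(P3) Averaging** [11, Theorem 4.1.1]. Let $\Phi(\tau,z)$ be periodic in $\tau$, and let its average have a zero $z^*$ with Hurwitz Jacobian. For small $\delta>0$, the equation $z'=\delta\Phi(\tau,z)$ has a solution $z^*+O(\delta)$ of the same period, with all multipliers in the open unit disc.

We also use the following oscillator.

**(O)** ([4], as stated in [3, Section 4.2]). For some rate constants, the mass-action system

$$0\to U_1,\qquad U_1+U_2\to2U_2,\qquad U_2\to2U_3,\qquad U_1+U_3\to0$$

has both a linearly stable positive steady state and a linearly stable positive periodic orbit.

Its last three reaction vectors form a basis of $\mathbb R^3$. Its steady-state fluxes are proportional to $(3,1,1,2)$.

**Lemma A.1.** *Let $M>0$ and $h$ be continuous functions with a common period. For $\alpha>0$, let $K_\alpha h$ be the periodic solution of $v'=\alpha(h-Mv)$. Then $\|K_\alpha h\|_\infty\le\|h/M\|_\infty$, and, uniformly,*

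$$K_\alpha h\to h/M\quad(\alpha\to\infty),\qquad K_\alpha h\to\overline h/\overline M\quad(\alpha\to0).$$

*Proof.* We have

$$K_\alpha h(\tau)=\int_{-\infty}^\tau\frac{h(t)}{M(t)}\;\alpha M(t)\,e^{-\alpha\int_t^\tau M}\,dt .$$

This is an average of $h/M$ against a probability density that concentrates at $\tau$ as $\alpha\to\infty$. The bound and the first limit follow. The second limit follows from $v'=O(\alpha)$ and $\overline{Mv}=\overline h$. ∎

List the reactions of a network as *steps*, counting a reversible pair as one oriented step. A *relation* is a vector of coefficients for which the corresponding combination of step vectors vanishes. The net fluxes at any steady state form a relation.

**Lemma A.2.** *Suppose that no non-zero relation has all its entries in $\{0,1,-1\}$. Then the deficiency equals the dimension of the space of relations, and the reactant complex of every irreversible step is non-terminal.*

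*Proof.* Consider the undirected multigraph on the complexes with one edge for each step. A cycle would give a non-zero relation with entries in $\{0,1,-1\}$, so this graph is a forest. Hence the number of complexes minus the number of components equals the number of steps, which proves the first claim. In a forest, no directed path returns from the product of an irreversible step to its reactant. ∎

## B Proof of Theorem 4.1

### B.1 Necessity

Let $g$ be realizable. Integrate (1) over a period of the approximating solution and let $\varepsilon\to0$. This shows that $g$ is balanced.

Suppose that $\sum_j b_jy_j=0$ and $\sum_j b_j=0$, with $b_k\ne0$. Take a host with a linearly stable positive steady state, and multiply the rate constants of all reactions leaving $y_k$ by $\theta$. Distinct monomials are linearly independent, so (1) holds for the new system with $m_k$ replaced by $\theta m_k$.

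By (P1), the new system has a positive steady state $x$ for some $\theta\ne1$. There $\theta m_k(x)=m_j(x)$ for all $j\neq k$. Hence $1=\prod_j m_j(x)^{b_j}=\theta^{-b_k}$, a contradiction.

### B.2 Generating waveforms

From now on, $\mathcal Y$ is affinely independent and $g$ is balanced. Let $\lambda=\overline{m_j(g)}$.

Multiply the rate constants in (O) by a common factor so that its periodic orbit has minimal period $\lambda T$. Let $k$ be the resulting rate constant of $0\to U_1$. Divide each concentration by its steady-state value, and write the equation as $u'=F(u)$, with time variable $\tau$. Its steady state is the all-ones vector $\mathbf 1$. Let $u(\tau)$ be its periodic solution.

A *Laurent monomial* is a product of integer powers of variables, with coefficient one. A *cascade* consists of $u'=F(u)$ and finitely many equations

$$w_l'=\alpha_l(1-w_lM_l), \tag{B.1}$$

where $\alpha_l>0$ and $M_l$ is a Laurent monomial in $u,w_1,\dots,w_{l-1}$.

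Every cascade has the steady state $\mathbf 1$ and a unique positive $\lambda T$-periodic solution extending $u(\tau)$. Both are linearly stable, because the variational equations are block triangular with new diagonal entries $-\alpha_lM_l<0$. A *signal* is a Laurent monomial evaluated along the periodic solution of some cascade.

**Lemma B.1.** *Every positive continuous $\lambda T$-periodic function is a uniform limit of signals.*

*Proof.* Let $\mathcal L$ be the uniform closure of the set of logarithms of signals. Two cascades can be run side by side with the same $u$, so $\mathcal L$ is a closed additive group.

Let $P$ be a monomial in $u$, evaluated along $u(\tau)$. Put $M=1/P$ and $w=K_\alpha1$, which is the periodic solution of an equation (B.1). As $\alpha\to\infty$, Lemma A.1 gives $w\to P$. Differentiating the equation for $w$ and using the lemma again gives

$$w'=K_\alpha(-M'w)\longrightarrow -M'P/M=P'.$$

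The function $wM=1-w'/\alpha$ is a signal. For every real $b$, it follows that

$$\log\,(wM)^{\lfloor b\alpha\rfloor}\longrightarrow -bP'$$

uniformly. Hence $\mathcal L$ contains the derivative along $u(\tau)$ of every real polynomial in $u$.

The periodic orbit is an embedded circle. Every smooth function on it extends smoothly to $\mathbb R^3$, and is therefore a $C^1$ limit of polynomials. Thus $\mathcal L$ contains the derivative of every smooth periodic function. By closedness, it contains every continuous periodic function of mean zero.

It remains to obtain the constants. For any signal $M$, letting $\alpha\to0$ in $K_\alpha1$ shows that $-\log\overline M\in\mathcal L$. Letting $\log M$ tend to a mean-zero function $\psi$ gives $\log\overline{e^\psi}\in\mathcal L$. These numbers fill $[0,\infty)$, so $\mathcal L$ contains all constants. ∎

By the lemma, we can choose one cascade and Laurent monomials $G_1,\dots,G_d$ whose signals are as close as we wish to $g_i(\tau/\lambda)/c_i$. The averages

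$$\lambda_j=\overline{G^{y_j}}$$

are then as close as we wish to $\lambda$.

### B.3 Enforcing the balance

The matrix with rows $(y_j-y_1)^\top$, $j\ge2$, has full row rank and hence a rational right inverse. Apply this inverse to the matrix with rows $-(e_j-e_1)^\top$ and clear denominators. We obtain an integer $d\times p$ matrix $\Theta$ and an integer $N\ge1$ with

$$\Theta\mathbf 1=0,\qquad (y_j-y_1)^\top\Theta=-N(e_j-e_1)^\top\quad\text{for all }j.$$

If $p=1$, take $\Theta=0$.

Let $\Omega$ be the $p\times p$ matrix with rows $\Omega_j=y_j^\top\Theta-\mathbf 1^\top$. It satisfies $\Omega\mathbf 1=-p\mathbf 1$ and acts as $-N$ on $\mathbb R^p/\mathbb R\mathbf 1$. So $\Omega$ is Hurwitz. Neither matrix depends on $G$.

Introduce counters $z_1,\dots,z_p$ and put $\Pi(z)=z_1\cdots z_p$. With $\Theta_i$ the $i$th row of $\Theta$, set $\xi_i=G_i\,z^{\Theta_i}$. Append to the cascade the equations

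$$z_j'=\delta\left(\frac{\xi^{y_j}}{\Pi(z)}-1\right)=\delta\left(G^{y_j}z^{\Omega_j}-1\right). \tag{B.2}$$

The point $\mathbf 1$ is still a steady state. It is linearly stable, since the new diagonal block of the Jacobian is $\delta\Omega$.

Along the periodic solution of the cascade, the averaged field of (B.2) is $(\lambda_jz^{\Omega_j}-1)_j$. Its unique positive zero and its Jacobian there are

$$\log z^*=-\Omega^{-1}(\log\lambda_j)_j,\qquad \Omega\,\mathrm{diag}(z^*)^{-1}.$$

If all $\lambda_j$ equal $\lambda$, then $z^*=\lambda^{1/p}\mathbf 1$. In that case the Jacobian is Hurwitz, $(z^*)^{\Theta_i}=1$ and $\Pi(z^*)=\lambda$. For a sufficiently accurate choice of $G$, the Jacobian is still Hurwitz and these equalities hold with arbitrarily small error.

Fix such a $G$, and then take $\delta$ small. By (P3) and the block triangular structure, the combined system has a linearly stable periodic solution. On it, $\Pi(z)$ is arbitrarily close to $\lambda$, and $\xi_i(\tau)$ is arbitrarily close to $g_i(\tau/\lambda)/c_i$.

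### B.4 Realization by a deficiency-one network

We first remove the negative exponents and turn the $\xi_i$ into variables. For each variable $v$ among the entries of $u,w,z$, introduce a variable $\tilde v$. For a Laurent monomial $M$, let $\tilde M$ be the ordinary monomial obtained by replacing each $v^{-1}$ with $\tilde v$.

Put $H_i=(G_iz^{\Theta_i})^{-1}$. For a positive integer $\nu$, consider

$$\begin{aligned}
u'&=F(u), & w_l'&=\alpha_l(1-w_l\tilde M_l), & z_j'&=\delta\left(\xi^{y_j}/\Pi(z)-1\right),\\
\tilde v'&=\nu(1-\tilde v v), & \xi_i'&=\frac{\nu k}{c_i}(1-\xi_i\tilde H_i).
\end{aligned} \tag{B.3}$$

With $\mu=1/\nu$, the variables $\tilde v,\xi$ are fast. Their Jacobian is triangular with negative diagonal. The reduced system, in which $\tilde v=1/v$ and $\xi_i=1/H_i$, is that of Section B.3. By (P2), for large $\nu$ the steady state $\mathbf 1$ of (B.3) is linearly stable, and there is a linearly stable periodic solution with the same approximation properties.

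Multiply the vector field (B.3) by $\Pi(z)$, and call the new time $t$. This changes neither the orbits nor their linear stability. On the periodic orbit, $d\tau/dt=\Pi(z)$ is close to $\lambda$. So the period is close to $T$, and $c_i\xi_i(t)$ is close to $g_i(t)$ over one period.

The resulting equations come from a mass-action system. Each variable $v$ among the $w_l$ and the reciprocal variables now satisfies

$$\dot v=\beta_v\,\Pi(z)\,(1-vM_v),$$

with $\beta_v>0$ and $M_v$ an ordinary monomial. Represent it by a species $V$ of concentration $(k/\beta_v)v$. Give $X_i$ the concentration $c_i\xi_i$, give $Z_j$ the concentration $(k/\delta)z_j$, and give the $U_i$ their original scales.

Write $Z=Z_1+\dots+Z_p$. Let $[M]$ be the complex formed by the exponents of a monomial $M$. Take the following reactions.

| Reaction | Rate |
|---|---|
| $Z\to U_1+\nu\sum_iX_i+\sum_VV$ | $k\,\Pi(z)$ |
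| the last three reactions of (O), with $Z$ added to both sides | $\Pi(z)$ times the original rate |
| $Z+[M_v]+V\to Z+[M_v]$ | $k\,\Pi(z)\,vM_v$ |
| $Z+[\tilde H_i]+X_i\to Z+[\tilde H_i]$ | $\nu k\,\Pi(z)\,\xi_i\tilde H_i$ |
| $y_j\to y_j+Z_j$ | $k\,\xi^{y_j}$ |

Each rate is a positive constant times the mass-action monomial of its reactant complex. Summing the contributions gives exactly $\Pi(z)$ times (B.3).

The reactions in the last three rows have vectors $-e_V$, $-e_{X_i}$ and $e_{Z_j}$. Together with the three vectors of the second row, these form a basis of the species space. There is one further reaction, so the relations form a line, spanned by the steady-state fluxes.

Two of these fluxes are in the ratio $3:1$, so Lemma A.2 applies. The deficiency is one and every $y_j$ is non-terminal. At the steady state, $x_i=c_i$. We have constructed a host, which we call the *core system*.

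### B.5 Conservation and molecularity

Call the steps leaving $y_1,\dots,y_p$ in the last row of the table *marked*. We use three operations, adapted from [3, 5, 18]. Each is applied to a system with a linearly stable positive steady state $x^*$ and a linearly stable positive periodic solution in the same class. Each preserves these properties, leaves the old entries of $x^*$ unchanged, and changes the old entries of the periodic solution arbitrarily little.

**Release.** Replace an irreversible step $y\to y'+y''$, with rate constant $\kappa$ and $y''\neq0$, by

$$y\xrightarrow{\kappa}y'+I,\qquad I\xrightarrow{1/\mu}y'',$$

where $I$ is a new species. If the old step was marked, mark the first new step.

Put $x_I=\mu v$ and $\hat x=x+\mu v\,y''$. Then

$$\dot{\hat x}=f(x),\qquad \mu\dot v=\kappa x^y-v .$$

There is a steady state with $x=x^*$ and $v=v^*=\kappa(x^*)^y$. Its compatibility class has coordinates $\eta=\hat x-\hat x^*\in\mathcal S$ and $v$, with $x=x^*+\eta-\mu(v-v^*)y''$. In these coordinates (P2) applies, and the reduced system is the original one.

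**Binding.** Replace an irreversible step $y+y'\to y''$, with rate constant $\kappa$ and $y\ne0$, by

$$y\underset{1/\mu}{\overset{K}{\rightleftharpoons}}I,\qquad I+y'\xrightarrow{\theta/\mu}y'',\qquad K=\frac{\kappa}{\theta}\left(1+\theta(x^*)^{y'}\right).$$

Put $x_I=\mu v$ and $\hat x=x+\mu v\,y$. Then

$$\mu\dot v=Kx^y-v(1+\theta x^{y'}).$$

Moreover, $\dot{\hat x}$ equals $f(x)$ with the rate of the old step replaced by $\theta vx^{y'}$. When $\dot v=0$, this rate is

$$\kappa x^{y+y'}\,\frac{1+\theta(x^*)^{y'}}{1+\theta x^{y'}} .$$

It equals the old rate at $x^*$, and converges to it in $C^1$ on compact sets as $\theta\to0$. Choose $\theta$ by (P1), and then $\mu$ by (P2), using coordinates on the class as above.

In both operations, the two new step vectors add up to the old one, and only they involve $I$. So the new relations are the old ones with one entry duplicated. Conservation is preserved by giving $I$ the mass of $y''$ in a release, and the mass of $y$ in a binding.

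**Reservoir.** Add copies of a new species $Q$ to the side of each step with fewer molecules, until the two sides have equally many. Divide the rate constant of a reaction with $b$ reactant copies of $Q$ by $r_0^b$.

The point $(x^*,r_0)$ is a steady state. On its class, $x_Q=r_0+\sum_i(x_i^*-x_i)$. As $r_0\to\infty$, the vector field for $x$ converges to $f$ in $C^1$ on compact sets, so (P1) applies. The relations are unchanged, and the system is conservative.

Now apply these operations to the core system in the following order.

1. Release each marked step with $y'=0$, so that it becomes $y_j\to I_j$.
2. If $0\notin\mathcal Y$, add the reservoir. Since $|y_j|\ge1$, no marked step changes its reactant complex.
3. While an unmarked step has at least three reactant molecules, apply binding with $|y|=2$.
4. While an irreversible step has at least three product molecules, apply release with $|y'|=1$.

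Each operation in stages 3 and 4 lowers the relevant excess of molecules by one, so the process terminates. At the end, every complex outside $\mathcal Y$ has at most two molecules, and each $y_j$ is still the reactant of an irreversible step.

The relations still form a line with two entries in the ratio $3:1$. By Lemma A.2, the system is a host. Finally, multiply all rate constants by a common factor close to one so that the period is exactly $T$. Since $g$ is uniformly continuous, the approximation holds for all times. ∎

## C Proofs of the results in Section 5

**Lemma C.1.** *Let $\omega_1,\dots,\omega_p$ be positive continuous $T$-periodic functions of mean one. After a reparametrization of time, $q\prod_j\omega_j^{a_j}$ is the $n$th entry of a balanced curve $g$. If $\mathcal Y$ is linearly independent, no reparametrization is needed, and $m_j(g)=\omega_j$.*

*Proof.* The vectors $(y_j,1)$ are linearly independent. Hence there are continuous $T$-periodic functions $\zeta$ and $\beta$ with

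$$\langle y_j,\zeta(\tau)\rangle+\beta(\tau)=\log\omega_j(\tau)\quad\text{for all }j.$$

If $\mathcal Y$ is linearly independent, take $\beta=0$.

Put $t(\tau)=\int_0^\tau e^\beta$ and $g_i(t(\tau))=c_ie^{\zeta_i(\tau)}$. Then

$$\int_0^{t(T)}m_j(g)\,dt=\int_0^T\omega_j\,d\tau=T,$$

so $g$ is balanced. By (2), $\zeta_n=\sum_ja_j\log\omega_j$. ∎

### C.1 Proof of Theorem 5.1

Put $H=(h/q)^{1/\sigma}$. Choose a positive continuous periodic function $\rho$ of mean one such that $\theta=\overline{\rho H}$ satisfies

$$\theta\ge1\ \text{ if }|J_+|=1,\qquad \theta\le1\ \text{ if }|J_-|=1 .$$

This is possible by concentrating $\rho$ near a maximum or a minimum of $H$. If both conditions are required, take a convex combination of these two choices.

Define $W_-=\rho/\max(1,\theta)$ and $W_+=HW_-$. For either sign, $\overline{W_\pm}\le1$, with equality if $|J_\pm|=1$. We claim that

$$W_\pm=\prod_{j\in J_\pm}\omega_j^{|a_j|/\sigma} \tag{C.1}$$

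for some positive continuous periodic functions $\omega_j$ of mean one.

This is immediate if $|J_\pm|=1$. Otherwise, choose non-zero numbers $b_j$ with $\sum_{j\in J_\pm}|a_j|b_j=0$, and a continuous periodic function $\chi$ taking both signs. For $r\ge0$, put

$$D_j(r)=\overline{W_\pm e^{rb_j\chi}},\qquad D(r)=\prod_{j\in J_\pm}D_j(r)^{|a_j|/\sigma}.$$

The exponents add up to one, so $D(0)\le1$. Each $D_j(r)$ tends to infinity with $r$. Hence $D(r)=1$ for some $r$, and the functions $\omega_j=W_\pm e^{rb_j\chi}/D_j(r)$ satisfy (C.1).

Set $\omega_j=1$ when $a_j=0$. Then $\prod_j\omega_j^{a_j}=(W_+/W_-)^\sigma=h/q$. Lemma C.1 and Theorem 4.1 complete the proof. ∎

### C.2 Proof of Corollary 5.2

*Part 1.* If $y_j=y_i+ke_n$ with $k\ge1$, then (1) gives a linear function with derivative $m_i(x)\left((x_n/q)^k-1\right)$. This is a CI.

If there is no such pair, then $|J_+|\ge2$ or $|J_-|\ge2$. Theorem 5.1 applies to $h\equiv q/2$ or $h\equiv2q$, except that when $|J_+|\ge2$ we use the first and when $|J_-|\ge2$ we use the second. It gives a host with a positive periodic orbit on which $x_n-q$ never vanishes. A CI would be strictly monotone along this orbit, which is impossible.

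*Part 2.* If $0,X_n\in\mathcal Y$, then (1) gives a linear integrator.

Conversely, suppose that every host has an integrator. Then $\overline{g_n}=q$ for every realizable curve $g$. By part 1, there is a pair $y_j=y_i+ke_n$ with $k\ge1$. Put $b=|y_i|$, and let $h$ be a non-constant positive continuous periodic function.

By affine independence, there is $\theta\in\mathbb R^d_{>0}$ such that $\theta^{y}\,\overline{h^{|y|}}$ is the same for all $y\in\mathcal Y$. The curve with entries $g_l=c_l\theta_lh$ is then balanced, and hence realizable. Comparing $y_i$ with $y_j$ gives $\theta_n^k=\overline{h^b}\big/\overline{h^{b+k}}$. So $\overline{g_n}=q$ requires equality throughout

$$\overline{h^{b+k}}\ \ge\ \overline{h^b}\;\overline{h^k}\ \ge\ \overline{h^b}\;\big(\overline h\big)^k .$$

The first inequality is Chebyshev's, and is strict unless $b=0$. The second is Jensen's, and is strict unless $k=1$. Hence $y_i=0$ and $y_j=X_n$. ∎

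### C.3 Proof of Theorem 5.3

Take

$$y_1=A+X,\qquad y_2=B,\qquad y_3=A+C,\qquad y_4=B+C,$$

and any positive $c$ whose $X$ entry is $q$. These complexes are linearly independent, and $X=y_1-y_2-y_3+y_4$. By Theorem 5.1, $h$ is the $X$ entry of a balanced curve. Construct the core system for this curve.

As in the example from [1] used in [9], we make one more complex non-terminal by attaching a cycle of reactions that does not alter the steady-state conditions on the other species. With a new species $E$, add

$$A\to A+2E,\qquad E\to0,$$

with unit rate constants. The only new equation is $\dot x_E=2x_A-x_E$. So the steady state and the periodic solution extend to positive, linearly stable ones.

The relations are now spanned by the old relation and by the vector with entries $1,2$ on the two new steps. These two vectors have disjoint supports, so no non-zero relation has all its entries in $\{0,1,-1\}$.

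Mark $A\to A+2E$ as well, and apply Section B.5. The resulting system is bimolecular and conservative. By Lemma A.2, it has deficiency two, and both $A$ and $A+X$ are non-terminal. This proves properties 1 and 3.

Every relation has equal entries on the four marked steps leaving $y_1,\dots,y_4$. This holds in the core system by the equations for the $Z_j$, and it is preserved by all later changes.

Now choose arbitrary rate constants, and let $\kappa_1,\dots,\kappa_4$ be those of these four steps. At a positive steady state, the four numbers $\kappa_jx^{y_j}$ are equal. Therefore

$$x_X=\frac{\kappa_2\kappa_3}{\kappa_1\kappa_4},$$

which proves property 2. ∎

## D Proofs of the results in Section 6

### D.1 Proof of Theorem 6.1

Let $\phi(x)=\langle\gamma_a,x\rangle$. By orthogonality and (1), $\dot\phi=\sum_ja_jm_j$ along the solution of (4). Put

$$W_\pm=\prod_{j\in J_\pm}m_j^{|a_j|/\sigma}.$$

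By (3), $W_+=W_-(x_n/q)^{1/\sigma}$. The weighted inequality of arithmetic and geometric means gives

$$\sum_{j\in J_\pm}|a_j|\,m_j\ge\sigma W_\pm,$$

with equality if $|J_\pm|=1$. If $|J_+|=1$, it follows that

$$\dot\phi\le\sigma W_-\left((x_n/q)^{1/\sigma}-1\right). \tag{D.1}$$

Suppose that $x_n(t)\le q$ for all large $t$. By compactness, (D.1) gives $\dot\phi\le-C|x_n-q|$ for some $C>0$ and all large $t$. Since $\phi$ is bounded, $|x_n-q|$ is integrable. This proves part 1.

If $|J_-|=1$, then (D.1) holds with the inequality reversed, and part 2 follows in the same way.

For the last assertion, apply Theorem 5.1 to $h\equiv q/2$ when $|J_+|\ge2$, and to $h\equiv2q$ when $|J_-|\ge2$. If the other index set has a single element, the corresponding hypothesis of that theorem holds for this $h$. ∎

### D.2 Proof of Theorem 6.2

Let $\omega$ take values in $[1,R]$, and let a bar denote an average over any interval. Concavity gives $\log\omega\ge\ell(\omega-1)$. Together with Jensen's inequality, this yields

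$$0\le\log\overline\omega-\overline{\log\omega}\le\log\overline\omega-\ell(\overline\omega-1)\le s(R). \tag{D.2}$$

The last inequality is obtained by maximizing at $\overline\omega=1/\ell$. The quantity $\log\overline\omega-\overline{\log\omega}$ is unchanged by rescaling $\omega$. So for averages over $[0,t]$, each number

$$D_j=\log\overline{m_j}-\overline{\log m_j}$$

lies in $[0,s(R)]$.

By (1), orthogonality and compactness, the averages $\overline{m_j}$ differ by $O(1/t)$ and are bounded away from zero. Thus $\sum_ja_j\log\overline{m_j}\to0$. By (3),

$$\overline{\log(x_n/q)}=o(1)-\sum_ja_jD_j .$$

The last sum has absolute value at most $\sigma s(R)$, which proves the bound.

For sharpness, note that $1/\ell\in(1,R)$. A periodic function with values $1$ and $R$ and mean $1/\ell$ attains the upper bound in (D.2). Approximate it by a continuous function and rescale. This gives a positive periodic $\omega$ of mean one with $\max\omega<R\min\omega$ and with $-\overline{\log\omega}$ arbitrarily close to $s(R)$.

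Apply Lemma C.1 with $\omega_j=\omega$ for $j\in J_-$ and $\omega_j=1$ otherwise. The resulting balanced curve satisfies

$$\overline{\log(g_n/q)}=-\sigma\,\overline{\log\omega}.$$

For small $\varepsilon$, the limit cycles given by Theorem 4.1 satisfy the hypothesis on $R$, and their offsets are arbitrarily close to $\sigma s(R)$. ∎
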